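# Streaming Optimal Transport to a Fixed Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring and goodness-of-fit testing compare a data stream with a reference distribution that is known in advance. We show that, in this setting, transport distances of order $1\le p\le 2$ can be recovered from the averages of polylogarithmically many random features. For the sliced Wasserstein distance, we obtain a factor $1\pm\varepsilon$, with a number of features independent of the dimension. Our main result needs no slicing. For any $n$-point reference in any metric space, $O(\Lambda\log\Lambda)$ features determine the 2-Wasserstein distance within a factor $O(\Lambda^{5/2})$, where $\Lambda=O(\log(n/\eta))$ and $\eta$ is the resolution relative to the diameter. This follows from a structure theorem: up to polylogarithmic factors, the transport cost from a fixed measure is a sum of Huber losses of linear statistics of the other measure. No density assumption is made. The sketches are mergeable and allow deletions. Polynomial memory becomes necessary, already on the line, if $p>2$, or if $p>1$ and the reference is revealed after the stream.

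## 1 Introduction

The Wasserstein distance $W_p$ compares distributions through the geometry of their sample space. It is hard to maintain over a stream because one new point can change the entire optimal coupling. Online Sinkhorn (Mensch & Peyré, 2020) treats the entropic version, with memory that grows with the stream.

Nguyen (2026) introduced Stream-SW, which estimates the sliced Wasserstein (SW) distance by keeping a quantile sketch of size $k$ on each of $L$ projections. On a domain of diameter $R$, its guarantee for $SW_p^p$ is an additive error of order $R^p(k^{-1}+L^{-1/2})$. Related approaches use histograms (Basu & Chanda, 2025), quantized slices (Akbari et al., 2026), or random evaluations of projected distribution functions (Vauthier et al., 2026). With an additive guarantee of this kind, resolving a distance $\eta R$ costs memory polynomial in $1/\eta$. Moreover, the sliced distance is only a substitute for $W_p$.

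For $p=1$, multiplicative guarantees in polylogarithmic space follow from tree embeddings (Charikar, 2002; Indyk, 2004; Chen et al., 2022). These methods use the fact that $W_1$ is a norm of $\nu-\mu$, which fails for $p>1$. Indeed, $W_2$ over $\mathbb R^3$ does not embed even coarsely into $L_1$ (Andoni et al., 2018). Cohen-Addad et al. (2023) adapt quadtrees to higher powers for the purpose of clustering. Two-sided comparisons of $W_p$ with Sobolev or Besov norms require density bounds (Peyre, 2018; Niles-Weed & Berthet, 2022), which empirical measures do not satisfy.

Nguyen (2026) also defines a *one-sided* estimator, in which only one measure is sketched, and detects changes by comparing a stream with a pre-change baseline. This suggests a question: *how much must be remembered about a stream when the other measure is known beforehand?* We answer it with three contributions.

1. For $1\le p\le2$ and any slicing distribution, we estimate $SW_p$ with error $\varepsilon SW_p+\eta R$ from $\mathrm{poly}(1/\varepsilon,\log(1/\eta))$ counters (Theorem 1). The dependence on $\eta$ is exponentially smaller than in the guarantee for Stream-SW.

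2. For $1\le p\le 2$ and any metric space, we prove that $W_p^p(\mu,\cdot)$ is equivalent, up to polylogarithmic factors, to a sum of Huber losses of linear statistics (Theorem 2). This gives a one-pass polylogarithmic approximation of $W_p$ itself from nearly logarithmically many counters (Corollary 1). To our knowledge, no such result for general references was known for any $p>1$.

3. We show that both the range of $p$ and the advance knowledge of the reference are necessary, and that a logarithmic loss in the structure theorem is unavoidable.

**Organization.** Section 2 fixes the model. Section 3 presents the sketches and the structure theorem. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

**Notations.** The letters $c,C$ denote positive universal constants that may change between lines, and $u\asymp v$ means $cv\le u\le Cv$. We write $u_+=\max\{u,0\}$. The total mass of a measure $\lambda$ is $|\lambda|$. For vectors and matrices, $|\cdot|$ is the entrywise absolute value.

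## 2 Preliminaries

**Wasserstein distance.** On a metric space $(\mathcal X,\rho)$, $W_p^p(\mu,\nu)$ is the infimum of $\mathbb E\rho(Y,Y')^p$ over couplings of $Y\sim\mu$ and $Y'\sim\nu$. On the line it equals $\int_0^1|F_\mu^{-1}-F_\nu^{-1}|^p\,du$.

**Sliced Wasserstein distance.** Given jointly measurable maps $P_\theta:\mathcal X\to[0,R]$ and a slicing distribution $\sigma$, let
$$SW_p^p(\mu,\nu)=\mathbb E_{\theta\sim\sigma}\,W_p^p(P_\theta\sharp\mu,P_\theta\sharp\nu).$$
After translation, linear projections of a set of diameter $R$ in $\mathbb R^d$ have this form. Nonlinear slices are also allowed.

**Linear sketches.** A *linear sketch of size $k$* consists of a random map $\Phi:\mathcal X\to\mathbb R^k$ and a decoder whose only information about $\nu$ is $\int\Phi\,d\nu$. Both may depend on the reference $\mu$. For a stream $y_1,\dots,y_m$, one keeps $m$ and $\sum_i\Phi(y_i)$. The order of arrival is irrelevant, points can be deleted, and sketches of different streams can be added.

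The reference and the map $\Phi$ are read-only and are not counted as memory, as in the asymmetric streaming model (Saks & Seshadhri, 2013). We count the state kept for each stream, which is also what a remote site must transmit.

## 3 Streaming Optimal Transport to a Fixed Reference

### 3.1 Poisson Sketch

Let $h_a(x)=\min\{|x|,x^2/a\}$ for $a>0$, and $h_0(x)=|x|$. This is the Huber loss up to scaling and a constant factor.

**Definition 1.** A *feature system* consists of a finite measure $\lambda$ on a space $\Omega$, jointly measurable features $\psi_\omega:\mathcal X\to[-1,1]$ with $\int\psi_\omega\,d\mu=0$, and measurable thresholds $a_\omega\in[0,1]$. With $x_\omega=\int\psi_\omega\,d\nu$, its *Huber* and *hinge functionals* are
$$H(\nu)=\int h_{a_\omega}(x_\omega)\,d\lambda,\qquad K(\nu)=\int(x_\omega-a_\omega)_+\,d\lambda .$$

**Proposition 1.** *Let $\varepsilon,\zeta\in(0,1/2]$ and $\ell=2+\log(1/(\varepsilon\zeta))$. Every feature system has linear sketches with the following guarantees, each holding for every $\nu$ with probability at least $0.99$:*

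*(i) size $O(\ell\log\ell)$ and $cH-\zeta|\lambda|\le\widehat H\le CH+\zeta|\lambda|$;*

*(ii) size $O(\varepsilon^{-2}(\varepsilon^{-1}+\ell)^2\ell\log\ell)$ and $|\widehat K-K|\le\varepsilon H+\zeta|\lambda|$.*

Appendix A.1 contains the proof. It adapts the Lévy-process sketches of Pettie & Wang (2024) and the harmonic decomposition of Wang (2024). The remaining task is to express transport costs through $H$ and $K$.

### 3.2 Streaming Sliced Wasserstein with Relative Error

**One-dimensional representation.** Let $\mu,\nu$ be probability measures on $[0,1]$, and let $\delta,\eta\in(0,1/2]$. Define a smooth step by $\chi(z)=1$ for $z\le0$, $\chi(z)=\cos^2(\pi z/2)$ on $[0,1]$, and $\chi(z)=0$ for $z\ge1$. Put
$$F_r(t)=\int\chi\Big(\frac{y-t}{\delta r}\Big)d\mu(y),\qquad x_{r,t}=\int\chi\Big(\frac{y-t}{\delta r}\Big)d\nu(y)-F_r(t),$$
$$a^+_{r,t}=F_r(t+r)-F_r(t),\qquad a^-_{r,t}=F_r(t)-F_r(t-r).$$
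The thresholds $a^\pm$ depend only on $\mu$. Let $\kappa$ be the measure on $[\eta,2]$ with density $p(p-1)r^{p-2}$ and an additional atom of mass $p\eta^{p-1}$ at $\eta$.

**Proposition 2.** *For $1\le p\le2$, the quantities*
$$K=\sum_\pm\int\!\!\int_{-1}^1(\pm x_{r,t}-a^\pm_{r,t})_+\,dt\,d\kappa(r),\qquad H=\sum_\pm\int\!\!\int_{-1}^1h_{a^\pm_{r,t}}(x_{r,t})\,dt\,d\kappa(r)$$
*satisfy*
$$(1-\delta)W_p^p-2\eta^p\le K\le(1+2\delta)W_p^p,\qquad H\le C\delta^{-1}\log(2/\eta)\,W_p^p .$$

The proof is in Appendix A.2. The estimate for $K$ is a smoothed form of the distribution-function formula of Bobkov & Ledoux (2019), which Vauthier et al. (2026) also use. The estimate for $H$ is what gives relative error. Both can be integrated over directions, even when rare directions carry most of the cost.

**Theorem 1.** *Let $1\le p\le2$, $\varepsilon,\eta\in(0,1/2]$ and $\ell=2+\log(1/(\varepsilon\eta))$. For every $\mu$ and $\sigma$ there is a linear sketch of size $O(\varepsilon^{-8}\ell^5\log\ell)$ such that, for every $\nu$, with probability at least $0.99$,*
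$$|\widehat{SW}-SW_p(\mu,\nu)|\le\varepsilon\,SW_p(\mu,\nu)+\eta R .$$

See Appendix A.3 for the proof. We have not optimized the exponents.

### 3.3 Streaming Wasserstein in Any Metric Space

Let $\mu$ have support $X\subset\mathcal X$, consisting of $n\ge2$ points and having diameter $R$. Fix $\eta\in(0,1/2]$ and put $\Lambda=2+\log(n/\eta)$. Since no quantile formula is available, we pass through network flows.

**Definition 2.** A *network* is a finite connected undirected graph whose edges are either *linear* or *quadratic*, with coefficients $c_e>0$. A flow $I$ costs $c_e|I_e|$ on a linear edge and $c_eI_e^2$ on a quadratic edge. For a demand vector $b$ with zero sum, $\mathcal F(b)$ is the least total cost of a flow with divergence $b$.

**From transport to networks.** A random tree separates two points at distance $r$ at a larger scale $\tau$ with probability about $r/\tau$. Charging $\tau^p$ for this event is too expensive when $p>1$. We add a bypass with a quadratic cost proportional to the geometric mean $(r\tau)^{p/2}$. Both directions of the comparison then lose only $\mathbb E(\tau/r)^{p/2}$, which is at most logarithmic for $p\le2$.

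**Proposition 3.** *Let $R=1$ and $1\le p\le2$. There is a family of $\mathrm{poly}(n/\eta)$ networks, each containing $X$ and having $O(n^2\Lambda)$ edges, such that for every probability measure $\nu$ on $X$:*

*(i) $W_p^p(\mu,\nu)$ is at most $C\Lambda^p$ times the average of $\mathcal F(\mu-\nu)$ over the family;*

*(ii) $\mu-\nu$ can be routed in each network with linear cost at most $12W_p^p+3\eta^p$, in such a way that the average quadratic cost is at most $C\Lambda^3(W_p^p+\eta^p)$.*

The proof is in Appendix A.4.

**From networks to Huber losses.** Optimal flows depend nonlinearly on $b$, because small flows prefer quadratic edges and large flows prefer linear ones. We replace the linear edges by resistors and double their conductances repeatedly. Each stage gives an electrical flow, which is linear in $b$. Together these flows determine the cost approximately.

**Proposition 4.** *Consider a network with $N$ vertices and $N_1\ge2$ linear edges. Let $0<s_-<s_+$ and $S=\lceil\log_2(8N_1s_+/s_-)\rceil$. There is a finite sum $G(b)$ of terms of the form*
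$$\min\{\alpha|\langle\psi,b\rangle|,\ \beta\langle\psi,b\rangle^2\},$$
*where either argument of a minimum may be absent, with the following properties. For every demand $b$, $\mathcal F(b)\le G(b)$. If $b$ can be routed with linear cost $U\le s_+$ and quadratic cost $V$, then*
$$G(b)\le CS(\log N)^2\,U+69V+s_- .$$

The proof, in Appendix A.5, rests on the localization of electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026). Goranci et al. (2024) combined localization with multiplicative weights to build oblivious routings. Our additional step is a telescoping decomposition of the dual potential that controls both kinds of cost at once.

**Theorem 2.** *Let $1\le p\le2$ and $A(\nu)=\int\rho(y,X)^p\,d\nu(y)$. There is a finite feature system with $|\lambda|\le Cn\Lambda^3R^p$ such that, simultaneously for all probability measures $\nu$ on $\mathcal X$ with finite $p$-th moment,*
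$$c\Lambda^{-p}\,W_p^p(\mu,\nu)\ \le\ H(\nu)+A(\nu)\ \le\ C\Lambda^3\big(W_p^p(\mu,\nu)+(\eta R)^p\big).$$

**Corollary 1.** *There is a linear sketch of size $O(\Lambda\log\Lambda)$ such that, for every such $\nu$, with probability at least $0.99$,*
$$W_p(\mu,\nu)\le\widehat W\le C\Lambda^{1+3/p}\big(W_p(\mu,\nu)+\eta R\big).$$

Both are proved in Appendix A.6. The bounds do not depend on the dimension or on the masses of the atoms of $\mu$.

For empirical measures of $n$ and $m$ points in a finite space of aspect ratio $\Delta$, a nonzero $W_p$ is at least $R/(nm\Delta)$. Taking $\eta=(nm\Delta)^{-C}$ and rounding smaller outputs to zero gives the purely multiplicative factor $O(\log^{1+3/p}(nm\Delta))$. An arbitrary reference of diameter $R$ in $\mathbb R^d$ can first be moved onto an $\eta R$-net, which gives $\Lambda=O(d\log(1/\eta))$.

**Computational complexities.** The sketch of Corollary 1 is built from $\mu$ with an expected $\mathrm{poly}(n/\eta)$ arithmetic operations. Its features are tabulated on $X$, so an insertion or deletion costs one nearest-neighbor query and $O(\Lambda\log\Lambda)$ additions. Apart from the single counter for $A$, each counter needs $O(\Lambda+\log m)$ bits on a stream of length $m$. In Theorem 1, each feature involves an expected $\mathrm{poly}(1/(\varepsilon\eta))$ Poisson terms, and each counter needs $O(\ell+\log m)$ bits. For monitoring, the median of $O(\log(m/\gamma))$ independent copies is accurate at all $m$ times of a fixed stream with probability $1-\gamma$.

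## 4 Lower Bounds

For $\alpha\ge2$, the *gap problem* asks to distinguish $W_p(\mu,\nu)\le1$ from $W_p(\mu,\nu)\ge\alpha$ with probability $2/3$. Here $\mu$ and $\nu$ are empirical measures of at most $n$ points of $\{0,\dots,2n\}$, and $\nu$ is read once. For measures on a line in $\mathbb R^d$, the usual $SW_p$ is a fixed multiple of $W_p$, so the next two bounds also apply to it.

**Proposition 5.** *Let $p>1$. If $\mu$ is revealed only after the stream, the gap problem requires $\Omega(n^{1-1/p}/\alpha)$ bits.*

This covers every summary built without the reference, including the quantile sketches of one-sided Stream-SW.

**Proposition 6.** *Let $p>2$ and $\alpha\ge 2$. For infinitely many $n$ there is a reference $\mu$, known in advance, for which the gap problem requires $\Omega\big(\alpha^{-2}(n/\alpha)^{(p-2)/(p+1)}\big)$ bits.*

**Proposition 7.** *Let $p\ge1$. For infinitely many $n$ there is an $n$-point metric space, with $\mu$ uniform, such that any Huber functional satisfying $W_p^p/B\le H\le W_p^p+1/n$ for all $\nu$ has $B\ge c\log n$.*

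These three results are proved in Appendix A.7.

## 5 Conclusion

Once one measure is fixed, the transport cost of order $p\le2$ is a Huber functional of the other measure, up to polylogarithmic factors. This makes $W_2$ approximable from a polylogarithmic-size linear sketch in every metric space, and $SW_2$ approximable to any relative accuracy. The results are theoretical: the constants are large, and the read-only feature maps have polynomial size. It remains open to find succinct feature maps for references such as Gaussians, and to determine the best distortion of the cost in Theorem 2, which lies between $\log n$ and $\Lambda^{3+p}$.

---

# Supplement to "Streaming Optimal Transport to a Fixed Reference"

## A Proofs

### A.1 Proof of Proposition 1

It suffices to obtain the bounds with $C\varepsilon,C\zeta$ in place of $\varepsilon,\zeta$. Raising all thresholds to at least $\zeta$ decreases $H$ and $K$ by at most $\zeta|\lambda|$, so we assume $a_\omega\ge\zeta$.

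**A Poisson estimator.** Let $\Gamma$ be a finite positive measure on $\Omega\times\mathbb R$ with $T:=\int|\xi|\,d\Gamma\le C\ell|\lambda|$, and put
$$\Psi=\int\big(1+i\xi x_\omega-e^{i\xi x_\omega}\big)\,d\Gamma .$$
We claim that, for $\beta\le1/16$, a sketch of size $O(\beta^{-2}\ell\log\ell)$ achieves
$$|\widehat\Psi-\Psi|\le128\beta\,(|\Psi|+\zeta|\lambda|)\tag{1}$$
with probability $0.999$.

For $t>0$, draw a Poisson process of intensity $\Gamma/t$ and define the feature
$$\Phi_t=\sum_{(\omega,\xi)}\xi\psi_\omega-\frac1t\int\xi\psi_\omega\,d\Gamma .$$
By Campbell's formula, $Z_t:=\mathbb E\exp(i\int\Phi_t\,d\nu)=e^{-\Psi/t}$. Use the levels $t=2^j\zeta|\lambda|$, $j\ge0$, up to the first one exceeding $4T$. There are $O(\ell)$ levels. With $O(\beta^{-2}\log\ell)$ independent features per level, Hoeffding's inequality gives empirical means with $|\widehat Z_t-Z_t|\le\beta$ at all levels, with probability $0.999$.

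Scan the levels downward. Stop when $|\widehat Z_t-1|>1/8$ or at the last level, and return $\widehat\Psi=-t\operatorname{Log}\widehat Z_t$.

Every visited level has $|\Psi|/t\le1/2$. This holds at the top because $|\Psi|\le2T$. If it holds at $t$ and the scan continues, then $|Z_t-1|\le3/16$, so $|\Psi|/t=|\operatorname{Log}Z_t|\le1/4$, and it holds at $t/2$.

At the stopping level, $Z_t$ and $\widehat Z_t$ therefore lie within $3/4$ of $1$, where $\operatorname{Log}$ is $4$-Lipschitz. Hence $|\widehat\Psi-\Psi|\le4\beta t$. Either $t=\zeta|\lambda|$, or $1/16<|Z_t-1|\le2|\Psi|/t$. This proves (1).

Rounding feature values to multiples of $c\beta$ changes only constants. Since $\mathbb E\sup|\Phi_t|\le2T/t\le C\ell/\zeta$, Markov's inequality shows that counters of $O(\ell+\log(m/\beta))$ bits suffice.

**Huber functional.** For $|x|\le1$ and $0\le a\le1$,
$$\int_{1/2}^{1/a}\frac{1-\cos\xi x}{\xi^2}\,d\xi\asymp h_a(x).\tag{2}$$
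The upper bound uses $1-\cos u\le\min\{2,u^2\}$. For the lower bound, restrict to $[z/2,z]$ with $z=\min\{1/|x|,1/a\}$. Take $d\Gamma=\xi^{-2}\mathbf 1\{1/2\le|\xi|\le1/a_\omega\}\,d\xi\,d\lambda$. By symmetry $\Psi$ is real, and $\Psi\asymp H$. Now (1), with a small constant $\beta$ and $\widehat H=\operatorname{Re}\widehat\Psi$, gives (i).

**Hinge functional.** Let $Z$ have the symmetric triangular density on $[0,1]$. Let $q_a$ be the density of $a(1+\varepsilon Z)$, and put $k_a(x)=\int(x-s)_+q_a(s)\,ds$. Then
$$|k_a(x)-(x-a)_+|\le\varepsilon a\mathbf 1\{x>a\}\le\varepsilon h_a(x).$$
We have $k_a''=q_a$, $k_a(0)=k_a'(0)=0$ and $|\hat q_a(\xi)|\le C\min\{1,(\varepsilon a\xi)^{-2}\}$. Fourier inversion gives
$$k_a(x)=\int_{\mathbb R}(1+i\xi x-e^{i\xi x})\frac{\hat q_a(\xi)}{2\pi\xi^2}\,d\xi .$$
Removing $|\xi|<\zeta$ changes this by at most $\zeta$ for $|x|\le1$.

Write the complex measure $\hat q_{a_\omega}(\xi)(2\pi\xi^2)^{-1}\mathbf 1\{|\xi|\ge\zeta\}\,d\xi\,d\lambda$ as $\sum_{j=0}^3i^j\Gamma_j$, with each $\Gamma_j$ positive and dominated by its total variation. Each has $T\le C\ell|\lambda|$. Moreover, $|1+iu-e^{iu}|\le2\min\{u^2,|u|\}$, and for $|x|\le1$,
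$$\int|\hat q_a(\xi)|\min\Big\{x^2,\frac{|x|}{|\xi|}\Big\}d\xi\le C\min\Big\{\frac{x^2}{\varepsilon a},\ \ell|x|\Big\}\le C(\varepsilon^{-1}+\ell)h_a(x).$$
For the bound $\ell|x|$, split the integral at $|\xi|=1$. Thus each corresponding $\Psi_j$ satisfies $|\Psi_j|\le C(\varepsilon^{-1}+\ell)H$. Apply (1) four times with $\beta=c\varepsilon/(\varepsilon^{-1}+\ell)$ and return $\operatorname{Re}\sum_ji^j\widehat\Psi_j$. This gives (ii). ∎

### A.2 Proof of Proposition 2

**Hinge functional.** Fix $r$ and put $w=\delta r$. Let $Z\in[0,1]$ have survival function $\chi$. Then $F_r$ is the distribution function of $Y-wZ$, where $Y\sim\mu$ is independent of $Z$. Likewise, $G_r(t):=F_r(t)+x_{r,t}$ is the corresponding function for $\nu$.

Subtracting $wZ$ lowers each quantile by an amount in $[0,w]$. Hence $D=|F_\mu^{-1}-F_\nu^{-1}|$ and $D_r=|F_r^{-1}-G_r^{-1}|$ satisfy $|D_r-D|\le\delta r$.

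The condition $G_r^{-1}(u)\le t<F_r^{-1}(u)-r$ is equivalent to $F_r(t+r)<u\le G_r(t)$. Applying Fubini's theorem to this condition and to its mirror image gives
$$\int_0^1(D_r-r)_+\,du=\sum_\pm\int_{\mathbb R}(\pm x_{r,t}-a_{r,t}^\pm)_+\,dt .$$
The right integrand vanishes for $|t|>1$, since $x_{r,t}=0$ there.

Taylor's formula gives $\int(z-r)_+\,d\kappa(r)=(z^p-\eta^p)_+$ for $0\le z\le2$. Hence, for $s\ge1/2$,
$$\int(D-sr)_+\,d\kappa(r)=(s^{1-p}D^p-s\eta^p)_+ .$$
Apply this with $s=1\pm\delta$ and integrate over $u$. The bounds on $K$ follow from $(1+\delta)^{1-p}\ge1-\delta$ and $(1-\delta)^{1-p}\le1+2\delta$.

**Huber functional.** Write $\chi((y-t)/w)=\cos^2\vartheta_t(y)$, where $\vartheta_t(y)=\frac\pi2\min\{1,(y-t)_+/w\}$. For an optimal coupling $(Y,Y')$, put
$$a=\mathbb E\big[\sin^2\vartheta_t(Y)\cos^2\vartheta_t(Y)\big],\qquad e_t=\mathbb E\big(\vartheta_t(Y')-\vartheta_t(Y)\big)^2 .$$
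If $t<Y<t+w$, the step at $t+r$ equals $1$ at $Y$ and the step at $t-r$ equals $0$, because $r\ge w$. Therefore $a^\pm_{r,t}\ge a$.

Since $|(\cos^2)''|\le2$, Taylor's theorem and Cauchy–Schwarz give $|x_{r,t}|\le2\sqrt{ae_t}+e_t$. If $e_t\ge a$, then $|x_{r,t}|\le3e_t$. Otherwise $x_{r,t}^2\le9ae_t$. In both cases $h_{a^\pm}(x_{r,t})\le9e_t$.

Finally, $\int|\vartheta_t(y)-\vartheta_t(y')|\,dt=\frac\pi2|y-y'|$, and the integrand is at most
$$\tfrac\pi2\min\{1,|y-y'|/w\}\le\tfrac\pi2(|y-y'|/w)^{p-1}.$$
Thus $\int e_t\,dt\le C(\delta r)^{1-p}W_p^p$. The claim follows from $\int r^{1-p}\,d\kappa\le C\log(2/\eta)$. ∎

### A.3 Proof of Theorem 1

Scale so that $R=1$. Apply Proposition 2 to each slice, with $\delta=\varepsilon/4$ and resolution $\eta/4$, and integrate over $\theta\sim\sigma$. This gives one feature system indexed by $(\theta,r,t,\pm)$, with $|\lambda|\le16$, for which
$$|K-SW_p^p|\le\tfrac\varepsilon2SW_p^p+\tfrac12\eta^p,\qquad H\le C\varepsilon^{-1}\ell\,SW_p^p .$$
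Use Proposition 1(ii) with accuracy $c\varepsilon^2/\ell$ and $\zeta=\eta^p/32$. The size is $O(\varepsilon^{-8}\ell^5\log\ell)$, and $|\widehat K-SW_p^p|\le\varepsilon SW_p^p+\eta^p$. Return $(\widehat K_+)^{1/p}$ and use the subadditivity of $z\mapsto z^{1/p}$. ∎

### A.4 Proof of Proposition 3

We first show that a flow of low congestion yields a coupling. This is a discrete counterpart of the inequality of Peyre (2018).

**Lemma 1.** *Let $g\ge0$ on $X\times X$, with $\mathrm{out}(x)=\sum_yg(x,y)$ and $\mathrm{in}(x)=\sum_yg(y,x)$. If $\mathrm{out}-\mathrm{in}=\mu-\nu$ and $\mathrm{out}\le2\mu$, then $W_p^p(\mu,\nu)\le8\sum g\rho^p$ for $1\le p\le2$.*

*Proof.* Cancelling cycles preserves the hypotheses and lowers the cost, so assume $g$ is acyclic. Start a particle with law $\mu$. A particle that starts at $x$ leaves with probability $\min\{\mathrm{out}(x),\mu(x)\}/\mu(x)$. A particle that arrives at $x$ leaves with probability $(\mathrm{out}(x)-\mu(x))_+/\mathrm{in}(x)$, which is at most $1$ because $\nu\ge0$. On leaving, it moves to $y$ with probability $g(x,y)/\mathrm{out}(x)$.

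By induction along a topological order, the step $(x,y)$ is taken with probability $g(x,y)$. Hence the final position has law $\mu+\mathrm{in}-\mathrm{out}=\nu$.

Let $d_i$ be the step lengths, $D_i=\sum_{j\ge i}d_j$, and $D$ the total length. Let $v(x)$ be the $p$-th moment of the remaining length, given that the particle leaves $x$. Then
$$\mathbb E\sum_iD_i^p=\sum_x\mathrm{out}(x)v(x)\le2\sum_x\min\{\mathrm{out}(x),\mu(x)\}\,v(x)=2\,\mathbb ED^p .$$
Since $D^p\le p\sum_id_iD_i^{p-1}$, Hölder's inequality gives
$$\mathbb ED^p\le p\Big(\sum g\rho^p\Big)^{1/p}(2\,\mathbb ED^p)^{1-1/p}.$$
Thus $W_p^p\le\mathbb ED^p\le p^p2^{p-1}\sum g\rho^p$. ∎

**Random hierarchy.** We use exponential shifts, as in Miller et al. (2015). Let $J=\lceil\log_2(1/\eta)\rceil$ and $r_j=2^{j-J}$ for $0\le j\le J$. Draw independent standard exponentials $E_{i,v}$ for $0\le i<J$ and $v\in X$. The partition $\mathcal P_i$ assigns each $y\in X$ to the $v$ maximizing $r_iE_{i,v}-\rho(y,v)$. Put $\mathcal P_J=\{X\}$, and let $\mathcal Q_j$ be the common refinement of $\mathcal P_j,\dots,\mathcal P_J$.

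Let $N_{x,j}$ be the number of cells of $\mathcal Q_j$ meeting the closed ball $B(x,r_j)\subset X$. Let $\tau_{x,j}$ be the least $r_i$, $i\ge j$, such that this ball lies in one cell of $\mathcal Q_i$. Put $Y_{x,j}=N_{x,j}\tau_{x,j}/r_j$. We claim that $\mathbb EY_{x,j}\le CJ$.

For $j\le i<J$, let $N^{(i)}$ count the cells of $\mathcal P_i$ meeting the ball. If the cell of $v$ meets it, then $r_iE_{i,v}-\rho(x,v)$ is within $2r_j$ of its maximum over $v$. Conditionally on the other exponentials, this is at most $e^{2r_j/r_i}$ times as likely as $v$ being the maximizer. Hence
$$\mathbb EN^{(i)}\le e^{2r_j/r_i},\qquad\mathbb E\big[N^{(i)}\mathbf 1\{N^{(i)}>1\}\big]\le2(\mathbb EN^{(i)}-1)\le13\,r_j/r_i .$$
Also $N_{x,j}\le\prod_iN^{(i)}$ and $\tau_{x,j}\le r_j+\sum_ir_{i+1}\mathbf 1\{N^{(i)}>1\}$. Independence across $i$ gives $\mathbb EY_{x,j}\le e^4(1+26J)$.

Condition on all exponentials being at most $\Lambda_0=\log(2nJ)$. This event has probability at least $1/2$, so expectations at most double. A point $y$ assigned to $v$ has $\rho(y,v)\le r_iE_{i,v}$, so cells of $\mathcal Q_i$ now have diameter at most $2\Lambda_0r_i$.

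Since $Y_{x,j}\le2n/\eta$, Hoeffding's inequality and a union bound show that $\mathrm{poly}(n/\eta)$ independent hierarchies satisfy
$$\operatorname{avg}Y_{x,j}\le A_0:=CJ\quad\text{for all }x,j\tag{3}$$
with probability at least $1/2$. This condition can be checked directly. Fix such a family and put $M=(J+1)A_0$.

**The network.** For each hierarchy, form the tree whose level-$j$ nodes are the cells of $\mathcal Q_j$, with the points of $X$ attached as leaves below level $0$. A tree edge whose upper end is at level $j$ is linear, with coefficient $r_j^p$.

For each $x$, each $j$, and each level-$j$ node whose cell meets $B(x,r_j)$, add a *connector based at $x$*. It is a path of two edges from the leaf $x$ to that node, through a new vertex. One edge is linear with coefficient $r_j^p$. The other is quadratic with coefficient
$$c_e=\frac{M\,(r_j\tau_{x,j})^{p/2}}{\mu(x)} .$$

**Proof of (ii).** Let $\gamma$ be an optimal coupling. For each pair $(x,y)$, take the least $j$ with $\rho(x,y)\le r_j$. Send $\gamma(x,y)$ along the connector from $x$ to the level-$j$ ancestor of $y$, and then down the tree. The linear cost per unit is at most $3r_j^p\le12\rho(x,y)^p+3\eta^p$.

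A connector based at $x$ carries at most $\mu(x)$. Since $p\le2$, its quadratic cost per unit is at most $Mr_j^p(\tau_{x,j}/r_j)^{p/2}\le Mr_j^pY_{x,j}$. By (3), the average quadratic cost is at most $MA_0(4W_p^p+\eta^p)$, and $MA_0\le C\Lambda^3$.

**Proof of (i).** Fix one network. An optimal flow $I$ has no directed cycle, so it decomposes into weighted paths from $\{\mu>\nu\}$ to $\{\nu>\mu\}$ that follow its directions. Give a linear edge the price $c_e$ and a quadratic edge the price $c_e|I_e|$. The weighted sum of path prices is $\mathcal F(\mu-\nu)$.

Call a connector *heavy* if the price of its quadratic edge exceeds $\tau_{x,j}^p$, and *light* otherwise. The *stops* of a path are its first point, the base points of its light connectors in order, and its last point. Between consecutive stops $z,z'$ lies a piece of the path made of tree edges and heavy connectors, bounded by at most two light connectors. Let $r_i$ be the largest of the following numbers:

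- the scales of the tree edges in the piece;
- the values $\tau_{x,j}$ of its heavy connectors;
- the scales $r_j$ of its bounding light connectors.

The two ends of each tree edge or heavy connector in the piece have the same level-$i$ ancestor. So the whole piece lies below a single level-$i$ cell, and $z,z'$ are within $r_i$ of that cell. Hence $\rho(z,z')\le(2\Lambda_0+2)r_i$. On the other hand, $r_i^p$ is at most the price of the piece together with its bounding connectors.

Let $g(z,z')$ be the total weight of pieces with stops $z,z'$. Each light connector on a path bounds two pieces, so
$$\sum g\rho^p\le2(2\Lambda_0+2)^p\,\mathcal F(\mu-\nu).$$
By construction, $\mathrm{out}-\mathrm{in}=\mu-\nu$. Paths starting at $x$ have total weight at most $\mu(x)$. A light connector based at $x$ carries at most $\tau_{x,j}^p/c_e=\mu(x)(\tau_{x,j}/r_j)^{p/2}/M$. Using $p\le 2$ again,
$$\mathrm{out}(x)\le\mu(x)\Big(1+\frac1M\sum_{j=0}^JY_{x,j}\Big).$$
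By (3), the average of $g$ over the family has $\mathrm{out}\le2\mu$. Lemma 1 applied to this average proves (i). ∎

### A.5 Proof of Proposition 4

The next lemma is due to Schild et al. (2018) with the bound $O(\log^2N)$, and to Gurel-Gurevich et al. (2026) with a single logarithm. We include the heat-kernel argument for completeness.

**Lemma 2.** *Let $B$ be the weighted incidence matrix of a connected graph on $N$ vertices, so that $(B\phi)_e=\sqrt{\gamma_e}\,\nabla_e\phi$ for conductances $\gamma_e>0$. Let $L=B^\top B$. Then $|BL^+B^\top|$ has spectral norm at most $2\log N$.*

*Proof.* It suffices to bound the quadratic form at a unit vector $w$ with positive entries. Let $m(x)=\frac12\sum_{e\ni x}w_e^2$, a probability vector. Let $q_t(x,y)=\exp(-t\,\mathrm{diag}(m)^{-1}L)_{xy}/m(y)$ be the heat kernel. For zero-sum vectors $b,b'$, the spectral theorem gives
$$b^\top L^+b'=2\int_0^\infty\sum_xm(x)(q_tb)(x)(q_tb')(x)\,dt .$$
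Therefore
$$w^\top|BL^+B^\top|\,w\le2\sum_xm(x)\int_0^\infty\Big(\sum_ew_e\sqrt{\gamma_e}\,|\nabla_eq_t(x,\cdot)|\Big)^2dt .$$
Use $(u-v)^2\le\frac{u+v}2(u-v)(\log u-\log v)$, Cauchy–Schwarz, and $\sum_ym(y)q_t(x,y)=1$. They bound the square by
$$\sum_e\gamma_e\,\nabla_eq_t\,\nabla_e\log q_t=-\frac d{dt}\sum_ym(y)\,q_t(x,y)\log q_t(x,y).$$
Its integral over $t$ is $\log(1/m(x))$, and $\sum_xm(x)\log(1/m(x))\le\log N$. ∎

**Setup.** Define $(D\phi)_e=\nabla_e\phi/c_e$ on linear edges and $(Q\phi)_e=\nabla_e\phi/\sqrt{c_e}$ on quadratic edges. Potentials are taken modulo constants. Rescaling the flow and applying Lagrange duality,
$$\mathcal F(b)=\min_{D^\top f+Q^\top g=b}\big(\|f\|_1+\|g\|_2^2\big)=\max_{\|D\phi\|_\infty\le1}\Big(\langle b,\phi\rangle-\tfrac14\|Q\phi\|_2^2\Big).\tag{4}$$

Fix a probability vector $\pi$ on the linear edges with $\pi_e\ge1/(2N_1)$. Put $\Pi=\mathrm{diag}(\pi)$ and $\|u\|_\pi^2=\sum_e\pi_eu_e^2$. For $0\le i\le S$, let $s_i=2^is_-$ and
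$$L_i=Q^\top Q+s_iD^\top\Pi D,\qquad P_i=s_iDL_i^+D^\top\Pi,\qquad f_i(b)=s_i\Pi DL_i^+b .$$
Each $L_i$ is a connected graph Laplacian. The matrix $\Pi^{1/2}P_i\Pi^{-1/2}$ is a principal submatrix of the projection $BL_i^+B^\top$ in Lemma 2. Hence $|P_i|$ has operator norm at most $2\log N$ for $\|\cdot\|_\pi$.

Put $u_i=\mathbf 1+|P_i|\mathbf 1$ and define
$$G_\pi(b)=\|f_0(b)\|_1+\sum_{i=1}^S\sum_e\min\Big\{u_{i-1,e}|f_i(b)_e|,\ \frac{4f_i(b)_e^2}{s_i\pi_e}\Big\}+2\|QL_S^+b\|_2^2 .$$
This is a sum of the required form.

For a potential $\phi$, let $\phi_i=L_i^+Q^\top Q\phi$. We need the estimate
$$\sum_{i=0}^Ss_i\|D\phi_i\|_\pi^2\le4\|Q\phi\|_2^2 .\tag{5}$$
To prove it, diagonalize the quadratic forms $Q^\top Q$ and $D^\top\Pi D$ simultaneously. In a coordinate where their values are $\alpha,\beta$, the map $\phi\mapsto\phi_i$ multiplies by $\alpha/(\alpha+s_i\beta)$. Coordinates with $\alpha\beta=0$ contribute nothing to the left side. In the others, the left side has coefficient $\alpha\sum_iz_i/(1+z_i)^2$ with $z_i=s_i\beta/\alpha$. This is at most $\alpha\sum_i\min\{z_i,1/z_i\}\le4\alpha$.

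**Lower bound on $G_\pi$.** Let $\|D\phi\|_\infty\le1$. We have
$$\phi-\phi_i=s_iL_i^+D^\top\Pi D\phi,\qquad\phi_{i-1}-\phi_i=s_{i-1}L_i^+D^\top\Pi D\phi_{i-1}.$$
The first identity gives $D\phi_i=D\phi-P_iD\phi$, so $|D\phi_i|\le u_i$. Telescoping gives
$$\langle b,\phi\rangle=\langle f_0(b),D\phi\rangle+\frac12\sum_{i=1}^S\langle f_i(b),D\phi_{i-1}\rangle+\langle QL_S^+b,Q\phi\rangle .$$
The first term is at most $\|f_0(b)\|_1$. The last is at most $2\|QL_S^+b\|_2^2+\frac18\|Q\phi\|_2^2$. For the middle terms, any reals $z,w$ with $|w|\le u_{i-1,e}$ satisfy
$$\tfrac12zw\le\min\Big\{u_{i-1,e}|z|,\ \frac{4z^2}{s_i\pi_e}\Big\}+\frac{s_{i-1}\pi_ew^2}{32}.$$
Summing and using (5) yields $\langle b,\phi\rangle\le G_\pi(b)+\frac14\|Q\phi\|_2^2$. By (4), $\mathcal F(b)\le G_\pi(b)$.

**Upper bound on $G_\pi$.** Let $b=D^\top f+Q^\top g$ with $\|f\|_1=U\le s_+$ and $\|g\|_2^2=V$. Choose $\phi$ so that $Q\phi$ is the orthogonal projection of $g$ onto the range of $Q$. Then
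$$f_i(b)=P_i^\top f+y_i,\qquad y_i=s_i\Pi D\phi_i,$$
and (5) gives $\sum_{i,e}y_{i,e}^2/(s_i\pi_e)\le4V$. We bound the three parts of $G_\pi$ in turn.

First, Cauchy–Schwarz gives $\|y_0\|_1\le2\sqrt{s_-V}\le s_-+V$. Hence $\|f_0(b)\|_1\le\langle|P_0|\mathbf 1,|f|\rangle+s_-+V$.

Second, by comparing the sizes of the two summands of $f_i(b)_e$, each minimum is at most
$$2u_{i-1,e}|(P_i^\top f)_e|+\frac{16y_{i,e}^2}{s_i\pi_e}.$$
These sum to at most $2\sum_i\langle|P_i|u_{i-1},|f|\rangle+64V$.

Third, since $BL_S^+B^\top$ is a projection,
$$2\|QL_S^+b\|_2^2\le4\sum_e\frac{f_e^2}{s_S\pi_e}+4V\le\frac{8N_1U^2}{s_S}+4V\le U+4V .$$

Altogether,
$$G_\pi(b)\le\langle v^\pi,|f|\rangle+69V+s_-,\qquad v^\pi=\mathbf 1+|P_0|\mathbf 1+2\sum_{i=1}^S|P_i|u_{i-1}.\tag{6}$$
The vector $v^\pi$ does not depend on $b$. The norm bound on $|P_i|$ gives $\|v^\pi\|_\pi\le K_0:=CS(\log N)^2$.

**Averaging over $\pi$.** Every entry of $v^\pi$ is at most $K_1=K_0\sqrt{2N_1}$. Start with weights $w_e=1$. In each round, use
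$$\pi_e=\frac12\Big(\frac{w_e}{\sum_{e'}w_{e'}}+\frac1{N_1}\Big),$$
and then multiply $w_e$ by $1+v_e^\pi/K_1$. Since $\sum_e\pi_ev_e^\pi\le K_0$, the total weight grows by a factor at most $1+2K_0/K_1$ per round.

Use $1+z\ge2^z$ on $[0,1]$. After $T=\lceil\sqrt{2N_1}\log N_1\rceil$ rounds, every linear edge satisfies
$$2^{\sum_{\text{rounds}}v_e^\pi/K_1}\le N_1e^{2TK_0/K_1}.$$
So the average of $v_e^\pi$ over the rounds is at most $5K_0$. Let $G$ be the average of the corresponding $G_\pi$. Then $\mathcal F\le G$, and (6) gives the upper bound. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Scale so that $R=1$.

**Measures on $X$.** Apply Proposition 4, with $s_-=\eta^p$ and $s_+=15$, to each network of Proposition 3. Both $S$ and $\log N$ are $O(\Lambda)$. Let $H(\nu)$ be the average of $G(\mu-\nu)$ over the networks. For all $\nu$ on $X$, the two propositions give
$$c\Lambda^{-p}W_p^p\le H(\nu)\le C\Lambda^3(W_p^p+\eta^p).\tag{7}$$

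To put $H$ in the form of Definition 1, restrict each $\psi$ to $X$ and subtract its $\mu$-mean. Discard it if it is then zero, and otherwise scale it to have maximum modulus $1$. On $[-1,1]$,
$$\min\{\alpha|x|,\beta x^2\}=\min\{\alpha,\beta\}\,h_a(x),\qquad a=\min\{1,\alpha/\beta\},$$
where an absent coefficient counts as $\infty$. Every feature equals $\pm1$ at some point of $X$, and $h_a(\pm1)=1$. Hence $|\lambda|\le\sum_{x\in X}H(\delta_x)\le Cn\Lambda^3$ by (7).

**General measures.** Let $\nu'$ be the image of $\nu$ under the nearest-point map to $X$, with ties broken in a fixed order. Extend the features to $\mathcal X$ through this map, so that $H(\nu)=H(\nu')$. We have $W_p^p(\nu,\nu')\le A(\nu)\le W_p^p(\mu,\nu)$. The triangle inequality gives
$$W_p(\mu,\nu')\le2W_p(\mu,\nu),\qquad W_p^p(\mu,\nu)\le2W_p^p(\mu,\nu')+2A(\nu).$$
Together with (7) for $\nu'$, this proves Theorem 2.

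**The sketch.** Use Proposition 1(i) with $\varepsilon=1/2$ and $\zeta=\eta^p/n$. Then $\ell=O(\Lambda)$ and $\zeta|\lambda|\le C\Lambda^3\eta^p$. Add the feature $\rho(\cdot,X)^p$, and return
$$\widehat W=\big(C\Lambda^p(\widehat H+\zeta|\lambda|+A)\big)^{1/p}.$$
Theorem 2 gives both inequalities of Corollary 1. ∎

### A.7 Proofs of Propositions 5, 6 and 7

In the first two proofs, Alice streams her points and sends the memory state to Bob, who finishes the stream. The points lie in consecutive disjoint blocks of integers. Since $\mu$ and $\nu$ give each block the same mass, the monotone coupling stays within blocks.

**Proposition 5.** Let $D=\lceil\alpha n^{1/p}\rceil$ and $N=\lfloor n/D\rfloor$. Take $N$ translates of $\{0,\dots,D\}$. Alice holds $z\in\{0,1\}^N$ and inserts the point $Dz_j$ of block $j$. Bob holds an index $i$ and inserts the $D-1$ interior points of every other block. He then declares $\mu$ to be uniform on his points and the $N$ left endpoints.

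Both measures have $m=(N-1)D+1\le n$ points, and
$$mW_p^p=z_iD^p+D\sum_{j\ne i}z_j .$$
Thus $W_p\le1$ if $z_i=0$, and $W_p\ge\alpha$ if $z_i=1$. Recovering $z_i$ with probability $2/3$ from one message requires $\Omega(N)$ bits (Kremer et al., 1999). ∎

**Proposition 6.** Let $k=\lceil3\alpha N^{1/p}\rceil$ and $n=N(3k-1)$. Take $N$ translates of $\{0,\dots,k\}$. In each block, $\mu$ has $k$ points at each endpoint and one at each interior position.

Alice and Bob hold $x,y\in\{0,\dots,k\}^N$. In block $j$, Alice inserts $x_j$ left endpoints and $k-x_j$ right endpoints. Bob inserts $k-y_j$ left endpoints, $y_j$ right endpoints, and the interior points.

Within the block, the point of rank $u$ is at $\min\{k,(u-k)_+\}$ for $\mu$ and at $\min\{k,(u-k-x_j+y_j)_+\}$ for $\nu$. If $\|x-y\|_\infty\le1$, every point moves by at most $1$, so $W_p\le1$. If $\|x-y\|_\infty=k$, then
$$W_p^p\ge\frac1n\sum_{v=1}^kv^p\ge\frac{k^p}{3(p+1)N}\ge\alpha^p .$$
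Distinguishing these two cases requires $\Omega(N/k^2)$ bits of communication (Bar-Yossef et al., 2004). Since $n\asymp\alpha N^{1+1/p}$, this is the stated bound. ∎

**Proposition 7.** We use the expander argument of Linial et al. (1995). Take a $3$-regular expander with its graph metric, and put $\nu_{xy}=\mu+(\delta_y-\delta_x)/n$. Shifting mass along a geodesic shows $W_p^p(\mu,\nu_{xy})\le\rho(x,y)/n$. Equality holds because distances are integers, so that $W_p^p\ge W_1=\rho(x,y)/n$.

By (2), $H(\nu_{xy})\asymp\|\Theta(x)-\Theta(y)\|^2$ for the Hilbert-space-valued map
$$\Theta(x)(\omega,\xi)=\xi^{-1}e^{i\xi\psi_\omega(x)/n},\qquad\tfrac12\le\xi\le1/a_\omega .$$
The spectral gap bounds the average of $\|\Theta(x)-\Theta(y)\|^2$ over all pairs by a constant times its average over edges. The former is at least $c\log n/(Bn)$, and the latter is at most $C/n$. Hence $B\ge c\log n$. ∎
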